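# HOW MANY ROUNDS KEEP THE POLICY? THREE SHARP THRESHOLDS FOR TRANSPORTED PARALLEL SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A transported parallel sampler inserts fresh noise into its previous denoising trajectory and refines all $N$ steps with $R$ Picard rounds. We determine how large $R$ must be for its actions to remain independent samples of the policy. We study the clean-form rounds of BATON with an exact denoiser and a fixed observation, as $N\to\infty$. For regular action laws, the answer depends only on the support. When the action may be read after any fixed round of a replan, the threshold is $(q-1)\log_2\ln N$ for $q$ points on a line, of order $\sqrt{\ln N}$ for a convex set in any dimension, and $(1/\ln 2-1)\ln N$ for a subset of the line containing both an interval and a gap. Upper and lower bounds match in each case. In the last case, reading the action after the final round makes correctness non-monotone in the budget. Apart from boundary values, the sampler is correct exactly when the limit of $N^{1/R}$ lies in $(1,2)\cup(e,4)\cup(e^2,8)$.

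## 1 INTRODUCTION

Parallel samplers replace a chain of denoising steps by a few batched updates of the whole trajectory (Shih et al., 2023; Tang et al., 2024). BATON applies this idea to robot control, initializing each solve with the trajectory left by the last replan (Anonymous, 2026). Because no solve is completed, each action depends on the noise of many earlier replans.

This raises a question: how many rounds per replan keep the action distribution intact? BATON's authors note that the distribution need not be preserved. Their strongest guarantee concerns clean-form rounds, and it controls the error across replans when the denoiser is a contraction. For separated modes, however, the denoiser's Lipschitz constant diverges as the grid is refined. What remains is exactness after $N$ rounds.

In this paper, we answer the question for a scene that does not change, so that every error is due to the sampler. Transport and refinement then combine into one lattice recursion. Each replan contributes a block of $R$ equal initial values, and correctness depends on whether these blocks survive until the clean end of the trajectory.

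We show that: 1) the required budget is of order $\ln\ln N$, $\sqrt{\ln N}$, or $\ln N$, according to the support, with exact leading constants in the first and last cases; 2) on a convex support, the sampler averages past samples and loses all variance below its threshold; 3) on a support with an interval and a gap, adding rounds can turn a correct sampler into one that puts an atom at the edge of the gap. Appendix A places these results among earlier ones.

## 2 TRANSPORTED ROUNDS AT A FIXED OBSERVATION

### 2.1 THE POLICY AND ITS SERIAL SAMPLER

Let $\mu$ be the action law on $\mathbb R^d$. We assume throughout that it is *regular*:

- Its support $K$ is compact and has more than one point.
- For some $c,\gamma>0$, every ball of radius $\rho\le1$ centered in $K$ has mass at least $c\rho^\gamma$.
- If $d=1$, then $K$ has finitely many components, and components of positive length contain no atoms.

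With $A\sim\mu$ and independent standard Gaussian $\epsilon$, the exact denoiser is
$$D_\sigma(y)=\mathbb E[A\mid(1-\sigma)A+\sigma\epsilon=y].$$
For $N\ge2$, put $\sigma_k=1-k/N$, $b_k=1/(N-k)$, and $D_k=D_{\sigma_k}$. The serial Euler trajectory from noise $\xi$ is
$$x_0(\xi)=\xi,\qquad x_{k+1}=(1-b_k)x_k+b_kD_k(x_k).$$
Replan $r$ draws independent standard Gaussian noise $\epsilon_r$. Its serial action is $A_r=x_N(\epsilon_r)$.

### 2.2 ONE RECURSION FOR TRANSPORT AND REFINEMENT

A clean-form round (Anonymous, 2026, Eq. 17) maps a trajectory $Z$ to $Z'$ by
$$Z'_0=Z_0,\qquad Z'_{k+1}=(1-b_k)Z'_k+b_kD_k(Z_k).$$
Transport into replan $r$ adds $\sigma_k(\epsilon_r-\epsilon_{r-1})$ to node $k$. This is BATON's rule for chunks of length one, with no coordinate correction. Chunks that hold one action for the whole horizon reduce to it after rescaling, since shifting the horizon leaves their clean part unchanged.

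Let replan $r$ consist of rounds $rR,\dots,rR+R-1$, which we call *block* $r$. Let $y^n$ be the input of round $n$. Since $\sigma_{k+1}=(1-b_k)\sigma_k$, the two operations combine into
$$y^{n+1}_{k+1}=(1-b_k)y^{n+1}_k+b_kD_k(y^n_k),\qquad y^n_0=\epsilon_{\lfloor n/R\rfloor}.\tag{1}$$
Noise enters only through node zero, and serial trajectories are the solutions that are constant in $n$. The first cache is forgotten after $N$ rounds, so we let $r$ and $n$ range over $\mathbb Z$.

### 2.3 FAITHFUL BUDGETS

The sampler emits $a_r=y_N^{rR+s}$ for an integer *offset* $s$. BATON reads the action after the final round, which is $s=R$. Adding a multiple of $R$ to $s$ only reindexes the stationary stream $(a_r)$.

Let $R$ and $s$ depend on $N$. The pair $(R,s)$ is *faithful* if $(a_0,a_1)$ converges in law to $\mu\otimes\mu$. The budget $R$ is *sufficient* if some choice of offsets is faithful. An insufficient budget therefore fails at BATON's offset too.

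## 3 ANALYSIS

All limits are taken as $N\to\infty$ with $\mu$ fixed. Appendix B contains the proofs.

**Theorem 1** (Three thresholds).

*(a) If $K\subset\mathbb R$ has $q$ points, then $R$ is sufficient if and only if*
$$R-(q-1)\log_2\ln N\to\infty.$$

*(b) If $K\subset\mathbb R^d$ is convex, then $R$ is sufficient if and only if $R/\sqrt{\ln N}\to\infty$.*

*(c) Suppose $K\subset\mathbb R$ is neither finite nor an interval, and let $\kappa=1/\ln2-1$. Then $R$ is sufficient if $\liminf R/\ln N>\kappa$, and insufficient if $\liminf R/\ln N<\kappa$.*

*In each positive statement, the offset can be chosen so that $a_r-A_r\to0$ in probability.*

The three cases cover every regular law on the line. For comparison, $\lceil(1+\eta)\log_2N\rceil$ rounds suffice on the line from an arbitrary guess, for any $\eta>0$ (Appendix B.5). Transport improves on this memoryless budget exponentially in case (a) and quadratically in case (b). In case (c) the improvement is only a factor of about $3.26$.

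**Why the support matters.** Write $U_k=1/\sigma_k$. For $1\le U\le N$, let $k(U)$ be the last node with $U_k\le U$, and put $\hat y^n(U)=D_{k(U)}(y^n_{k(U)})$. Summing Eq. (1) gives
$$U_k\,y^{n+1}_k=y^{n+1}_0+\int_1^{U_k}\hat y^n(U)\,dU,\qquad k<N.\tag{2}$$
In the time $t=\ln U$, a round therefore averages the previous predictions over a unit exponential delay. At low noise, the denoiser then projects the result onto $K$.

This suggests the picture behind the proofs. Inside an interval, a change advances by the *mean* delay, $1$, per round. Across a gap, it advances by the *median* delay, $\ln2$. If both speeds occur, one front overtakes another within $O(R)$ rounds. If only the first occurs, a block diffuses away in about $R^2$ rounds. If only the second occurs, fronts interact through the exponential tail, and a block lasts about $2^{R/(q-1)}$ rounds. A block must last for order $\ln N$ rounds to reach the output.

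**Convex supports average the past.** Let $\ell$ be a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1N$.

**Proposition 1** (Averaging). *Let $K$ be convex. If $R\to\infty$, then for any offsets,*
$$\mathbb E\Big|a_0-\sum_r\pi_rA_r\Big|\to0,\qquad \pi_r=\mathbb P\big(\lfloor(s-\ell)/R\rfloor=r\big).$$
*If $R=o(\sqrt{\ln N})$, including constant $R$, then $\mathbb E|a_0-\mathbb Ea_0|^2\to0$.*

The sampler thus performs a form of temporal ensembling (Zhao et al., 2023), over a window of about $\sqrt{\ln N}/R$ replans.

**Transport never adds switches.** The lower bounds on the line use the following inequality, which holds at every finite $N$.

**Proposition 2** (Switching rate). *Let $d=1$ and $v=x_N(\xi)$. For all $R$ and $s$,*
$$\mathbb P(\text{exactly one of }a_0,a_1\text{ exceeds }v)\le\mathbb P(\text{exactly one of }A_0,A_1\text{ exceeds }v).$$

The proof shows that a switch, once erased, is never compensated for later. To rule out faithfulness, it is then enough to find an event of positive probability on which one block is erased.

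**More rounds can hurt.** At BATON's offset, the two delays $\ln N$ and $\log_2N$ must point to the same past replan.

**Theorem 2** (Three windows). *In case (c), let $s=R$ and $N^{1/R}\to\Lambda\in(1,\infty)$. The sampler is faithful if*
$$\Lambda\in(1,2)\cup(e,4)\cup(e^2,8).$$
*If $\Lambda$ is outside the closure of this set, every limit law of $a_0$ has an atom at an endpoint of a gap where $\mu$ has none.*

For example, take $\mu$ uniform on $[-2,-1]\cup[1,2]$. The budget $R\sim0.8\ln N$ is faithful. The larger budget $R\sim1.2\ln N$ does not even give the correct marginal law.

## 4 DISCUSSION AND CONCLUSION

Discrete action sets, whose denoisers are far from contractive, are the cheapest case for transport. The expensive case combines a discrete choice with continuous freedom, as when a policy may pass on either side of an obstacle at a range of distances. The side and the distance then travel through the solver at different speeds and can be decided by different replans. Lipschitz bounds do not distinguish these two cases.

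On the other hand, these are asymptotic statements about clean-form rounds with an exact denoiser. Appendix C describes their scope.

## A RELATED WORK

**Parallel sampling.** Shih et al. (2023) apply Picard iteration to diffusion, and Tang et al. (2024) initialize it from a related trajectory. Transport and the clean-form round studied here come from Anonymous (2026). Existing convergence guarantees treat one solve under Lipschitz assumptions (Chen et al., 2024; Zhou & Sugiyama, 2024; Anari et al., 2026). Kou & Wang (2026) prove dimension-dependent round lower bounds for arbitrary algorithms with approximate scores. Our bounds concern the stationary law of a sequence of unfinished solves, and they match for each fixed target.

**Unidirectional lattices.** For two atoms, Eq. (1) resembles a chain of bistable neurons. Horikawa & Kitajima (2009) explain exponentially long transients in such rings by a kinematic model of interacting fronts. That mechanism underlies the case $q=2$ of Theorem 1(a). The monotonicity of sign changes is also classical (Mallet-Paret & Smith, 1990). We prove the discrete, stationary version that we need.

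## B THEORY AND PROOFS

Constants $c,C>0$ depend only on $\mu$ and may change between lines. Let $B=\max_{x\in K}|x|$. A *site* $(n,k)$ has *row* $n$ and node $k$. On the line, every upper bound has a reflected lower bound. We pass to subsequences when proving insufficiency. The grid satisfies
$$\sum_{j<k}b_j\le\ln U_k,\qquad\sum_{j\ge k}b_j\sqrt{\sigma_j}\le2\sqrt{\sigma_k},\qquad U_{k(U)}\ge\max\{U/2,\;U-U^2/N\}.\tag{3}$$

### B.1 THE DENOISER AND THE SERIAL TRAJECTORY

The derivative of $D_\sigma$ is $(1-\sigma)\sigma^{-2}$ times the posterior covariance. Thus $D_\sigma$ is $B^2/\sigma^2$-Lipschitz. On the line it is nondecreasing, and strictly increasing for $\sigma<1$, so Eq. (1) preserves order.

For $d=1$, let $\Pi(y)$ be the largest nearest point of $K$. Let $\delta_0$ be one fifth of the shortest gap, or $1$ if there is no gap.

**Lemma 1** (Denoiser). *For all $y$ and $0<\sigma\le1$:*

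*(i) $|D_\sigma(y)-y|\le\operatorname{dist}(y,K)+C\sqrt\sigma$.*

*(ii) On the line, $D_\sigma(y)\le\Pi(y+\sqrt\sigma)+C\sqrt\sigma$.*

*(iii) If $[x,x']\subset K$, possibly with $x=x'$, and $y\le x'+\delta_0$, then $D_\sigma(y)\le\max\{x,y\}+C\sqrt\sigma$.*

*Proof.* By enlarging $C$, we may assume $\sigma$ is small. Put $\rho=\sqrt\sigma$ and $h=\operatorname{dist}(y,K)$. The posterior weights $a$ by $\exp(-|y-(1-\sigma)a|^2/2\sigma^2)$. The distance in this exponent is at most $h+(B+1)\sigma$ when $a$ is within $\sigma$ of a nearest point. It is at least $h+\rho-B\sigma$ when $|y-a|>h+\rho$. The latter set therefore has posterior mass at most $C\sigma^{-\gamma}e^{-1/(8\sigma)}\le\rho$. This proves (i).

For (ii), let $z=\Pi(y+\rho)$, and suppose $a\in K$ satisfies $|y-a|\le h+\rho$ and $a>z$. Then
$$y-z+2\rho<a-y\le|y-z|+\rho.$$
This forces $z>y$ and $a\le z+\rho$, which proves (ii). Part (iii) follows because $\Pi(y')\le\max\{x,y'\}$ for $y'\le x'+2\delta_0$. □

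Induction with (iii) and Eq. (3) gives a trapping bound on the line. For $x\in K$, $k'\ge k$, and sufficiently small $\delta\ge0$ and $\sigma_k$,
$$\max_{0\le j\le k'-k}y_k^{n-j}\le x+\delta\quad\Longrightarrow\quad y^n_{k'}\le x+\delta+C\sqrt{\sigma_k}.\tag{4}$$

**Lemma 2** (Locality). *If two solutions of Eq. (1) have the same noise in rows $n-m,\dots,n$, then for $U_k\le V$ their values at $(n,k)$ differ by at most $2B(B^2V^2\ln V)^m/m!$.*

*Proof.* In row $n-m$, the difference is at most $2B$ by Eq. (2). In each later row, the difference at node $k$ is at most $B^2V^2$ times the $b_j$-weighted sum of the preceding row's differences over $j<k$. Iterate $m$ times and use Eq. (3). □

**Serial limits.** For fixed $V$, the Euler value $x_{k(V)}(\xi)$ converges to the probability flow at $\sigma=1/V$, since the field is Lipschitz on $[1/V,1]$. This flow carries the Gaussian to the law of $(1-\sigma)A+\sigma\epsilon$ (Lipman et al., 2023).

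On the line, the flow is increasing. It is therefore the quantile function of that law composed with the Gaussian distribution function $\Phi$. Let $T$ be the quantile function of $\mu$ composed with $\Phi$. Convergence of quantiles and Eq. (4) give
$$\lim_{V\to\infty}\limsup_{N\to\infty}\max_{k\ge k(V)}|x_k(\xi)-T(\xi)|=0\tag{5}$$
except at the finitely many jumps of $T$. We discard the null event that some $\epsilon_r$ is a jump.

**An intermediate node.** In B.2 and B.5, choose integers $m\to\infty$ with $m=o(\sqrt{\ln N})$, and also $m=o(R)$ if $R\to\infty$. Put $k_0=k(\ln m)$. Then $\sigma_{k_0}\to0$, and the error in Lemma 2 is $o(\sigma_{k_0})$ for $k\le k_0$.

### B.2 CONVEX SUPPORTS

*Proof of Proposition 1.* By Eq. (2) and convexity, $\operatorname{dist}(y_k^n,K)\le\sigma_k(|y_0^n|+B)$. Lemma 1(i) then gives $\mathbb E|D_k(y^n_k)-y^n_k|\le C\sqrt{\sigma_k}$.

Let $f_k$ be the mass function of a sum of independent Bernoulli variables with means $b_k,\dots,b_{N-1}$. Unrolling Eq. (1) and the serial recursion yields
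$$\mathbb E\Big|a_0-\sum_if_k(i)\,y_k^{s-i}\Big|\le C\sqrt{\sigma_k},\qquad\mathbb E|A_r-x_k(\epsilon_r)|\le C\sqrt{\sigma_k}.\tag{6}$$
The second bound at $k=k(V)$, with $V\to\infty$, shows that $A_r$ converges in law to $\mu$.

Take $f=f_{k_0}$, whose variance is $(1+o(1))\ln N$. A Bernoulli sum is unimodal, with largest mass at most a constant over its standard deviation. Hence $\max f=O(1/\sqrt{\ln N})$.

Suppose $R\to\infty$. By unimodality, each residue class modulo $R$ has $f$-mass at most $1/R+2\max f$. The first $m$ rows of all blocks thus have total weight $o(1)$. In every other row of block $r$, Lemma 2 and Eq. (6) give $\mathbb E|y^n_{k_0}-A_r|=o(1)$. Finally, a unit shift changes $f$ by $\max f$ in total variation. The law of $\ell$ therefore differs from $f$ by at most $\ln U_{k_0}\cdot\max f=o(1)$. This proves the first claim.

For any $R$, Lemma 2 places $y^n_{k_0}$ within $o(1)$ of a function of the noise in rows $n-m,\dots,n$. These functions have bounded second moments and are independent at distances above $m+R$. Their $f$-weighted average has variance at most $C(m+R)\max f$. This vanishes when $R=o(\sqrt{\ln N})$. Since $a_0$ is bounded, Eq. (6) gives the second claim. □

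*Proof of Theorem 1(b).* The variable $(\ell-\ln N)/\sqrt{\ln N}$ is asymptotically standard normal. If $R/\sqrt{\ln N}\to\infty$, the offset $s=\lceil\ln N+R/2\rceil$ gives $\pi_0\to1$.

If $R\to\infty$ and $R=O(\sqrt{\ln N})$, then $\sum_r\pi_r^2\le\max_r\pi_r$ stays bounded away from one. Every limit law of $a_0$ then has less variance than $\mu$. If $R$ is bounded, the variance vanishes. □

### B.3 SWITCHES AND LOST BLOCKS

From now on $d=1$. Given $\xi$, call a site *high* if $y_k^n>x_k(\xi)$, and *low* otherwise. A block has the type of its sites at node zero. A *path* keeps one type and steps from $(n,k)$ to $(n,k+1)$ or $(n+1,k+1)$. A block is *lost* if both neighbors have the opposite type and no path from it reaches node $N$.

*Proof of Proposition 2.* We prove, for either fixed type, the stronger bound
$$\mathbb P(a_0,a_1\text{ differ in type})\le2\Phi(\xi)(1-\Phi(\xi))-2\,\mathbb P(\text{block }0\text{ has that type and is lost}).\tag{7}$$

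If both predecessors of a site have the same type, so does the site. At the last step this uses strict monotonicity of $D_{N-1}$. We can therefore assign each site a parent of its own type. The parent's row is $n$ or $n-1$, so the assignment is nondecreasing in $n$.

The ancestors of $a_0,\dots,a_J$ at node zero thus occur in order, avoid lost blocks, and lie in a fixed range of $J+O_N(1)$ blocks. Deleting lost blocks of one type removes two type changes for each interior one. Further deletions and repetitions add none. Take expectations, divide by $J$, and let $J\to\infty$. □

**A test for insufficiency.** Let $v$ be the midpoint of a gap or an interior point of $K$. Put $\xi^*=\Phi^{-1}(\mu(-\infty,v])$. By Eq. (5), for large $N$ there is $\xi_N$ with $x_N(\xi_N)=v$, and $\xi_N\to\xi^*$. Define types using $\xi_N$.

Faithfulness forces the left side of Eq. (7) to tend to $2\Phi(\xi^*)(1-\Phi(\xi^*))$. By Fatou's lemma, **$R$ is insufficient if, on a fixed event of positive probability, block $0$ is lost for all large $N$.**

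**Lemma 3** (Bounded budgets). *A constant budget is insufficient.*

*Proof.* Take $\epsilon_{\pm1}\le\xi^*-2B-3$ and $\xi^*<\epsilon_0<\xi^*+\eta$. By Eq. (2), rows $-1$ and $R$ are at most $x_k(\xi_N)-1$ for $U_k\le2$ and large $N$.

Replace row $-1$ by this upper bound and $\epsilon_0$ by $\xi^*+\eta$. This raises rows $0,\dots,R-1$, which become an Euler scheme for a triangular Lipschitz system on $\sigma\in[1/2,1]$. When $\eta=0$, each component of the limiting solution is strictly below the flow from $\xi^*$ for $\sigma<1$. This follows by induction on the row, since $D_\sigma$ is strictly increasing.

By continuity, the inequalities at $\sigma=1/2$ persist for some $\eta>0$ and all large $N$. Row $R$ and node $k(2)$ then stop every path from block $0$. □

### B.4 FINITE SUPPORTS

Write $K=\{z_0<\dots<z_p\}$ with $p=q-1$. Let $g_i=(z_{i-1}+z_i)/2$ and $\Gamma=(z_p-z_0)/\min_i(z_i-z_{i-1})$. For a small constant $\theta$, define
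$$E_i^n=\big\{U\in[1,\theta N]:y^n_{k(U)}+\sqrt{\sigma_{k(U)}}\ge g_i\big\},\qquad\lambda_i^n(U)=|E_i^n\cap[1,U]|.$$
Set $\lambda_0^n(U)=U$ and $\lambda_{p+1}^n=0$. Lemma 1(ii) gives
$$\hat y^n(U)\le z_0+\sum_j(z_j-z_{j-1})\mathbf 1_{E_j^n}(U)+CU^{-1/2}.$$
Insert this in Eq. (2), use Eq. (3), subtract $z_{i-1}U$, and divide by $z_i-z_{i-1}$. Every $U\in E_i^{n+1}$ then satisfies
$$\lambda_i^n(U)+\Gamma\lambda_{i+1}^n(U)-\frac{U-\lambda_{i-1}^n(U)}{\Gamma}\ \ge\ \frac U2-C\Big(\sqrt U+\frac{U^2}N+(y_0^{n+1})_+\Big).\tag{8}$$

**Lemma 4** (Propagation of a run). *There are constants $\theta,C_0$ with the following property. Let $0\le h<p$, $V\ge C_0$, $W\ge C_0V$, $L\ge1$, and $n_*^p\le2^L$. Write $n'=(n-L+1)_+$. Suppose that $E_{h+1}^n$ misses $(V,W)$ for $0\le n<L$, and that $y_0^n\le(V2^{n'})^{1/2}$ for $n\ge0$. Then, for $0\le n\le n_*$ and $h<i\le p$, the set $E_i^n$ misses*
$$\big(CV2^{n'}(n'+1)^{p-i},\ \ cW2^n(n+1)^{i-h-1}\big).$$

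*Proof.* Define nominal endpoints
$$\bar V_i^n=V2^{n'}\big(\Gamma(n'+1)\big)^{p-i},\qquad\bar W_i^n=4^{-p}W2^n\Big(4+\frac{n}{2^p\Gamma}\Big)^{i-h-1},$$
with $\bar V_{p+1}^n=\bar W_h^n=0$. The binomial theorem gives
$$\bar V_i^{n+1}\ge2(\bar V_i^n+\Gamma\bar V_{i+1}^n)\ \ (n+1\ge L),\qquad\bar W_i^{n+1}\le2(\bar W_i^n+\bar W_{i-1}^n/\Gamma)\le4\bar W_i^n.\tag{9}$$
Also $4\bar W_i^n\le\bar W_{i+1}^n$ for $i<p$.

For $U\ge\bar V_i^{n+1}$, the right side of Eq. (8) is at least $U(\frac12-e(U))$, where $e(U)=C(U^{-1/2}+U/N)$. Set $e=0$ beyond $\theta N$, and let $e^*(X)$ be its supremum on $[X/4,4X]$. Put
$$\eta_n=4\sum_{i>h}\Big(e^*(\bar W_i^n)+\mathbf 1_{n+1\ge L}\,e^*(\bar V_i^{n+1})\Big)+24\Gamma\,\frac{\bar V_{h+1}^n}{\bar W_{h+1}^n}.$$
Each sequence of arguments of $e^*$ at least doubles at each step. Hence
$$\sum_{n<n_*}\eta_n\le C(V^{-1/2}+\theta)+C\frac VW\big(1+n_*^p2^{-L}\big).$$
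Choose $\theta$ and $C_0$ so that this is at most $1/2$ and $e<1/4$ on $[V,\infty)$. Set
$$V_i^n=\bar V_i^n\prod_{j<n}(1+\eta_j),\qquad W_i^n=\bar W_i^n\prod_{j<n}(1-\eta_j).$$
These are within a factor two of their nominal values.

We show by induction that $E_i^n$ misses $(V_i^n,W_i^n)$. The case $n=0$ is assumed. Suppose $U\in E_i^{n+1}\cap(V_i^{n+1},W_i^{n+1})$. We contradict Eq. (8) in two cases.

*Case $U\le W_i^n$.* The left side of Eq. (8) is at most $X=V_i^n+\Gamma V_{i+1}^n$.

- If $n+1<L$, the hypothesis forces $U\ge W$. Then $X\le CV\le U/4$ for large $C_0$.
- If $n+1\ge L$ and $U\ge2V_i^{n+1}$, Eq. (9) gives $X\le U/4$.
- Otherwise $e(U)\le\eta_n/4$, and Eq. (9) gives $X<U/(2+2\eta_n)\le U(\frac12-\eta_n/4)$.

Each bound is below $U(\frac12-e(U))$.

*Case $U>W_i^n$.* Here $e(U)\le e^*(\bar W_i^n)$, and $U<W_{i+1}^n$ if $i<p$. The left side of Eq. (8) is at most
$$U-(W_i^n+W_{i-1}^n/\Gamma)+3\Gamma V_{h+1}^n.$$
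By Eq. (9), the term in parentheses exceeds $U(1+\eta_n)/2$. The last term is at most $12\Gamma U\bar V_{h+1}^n/\bar W_{h+1}^n$. The total is again below $U(\frac12-e(U))$. □

*Proof of Theorem 1(a), sufficiency.* Assume $2^R/(\ln N)^p\to\infty$, and take $s=\lceil\log_2N+\frac12\log_2\ln N\rceil$. Fix the noise, with $T(\epsilon_0)=z_h$. We prove $a_0\le z_h+o(1)$, which is immediate if $h=p$.

Almost surely, every large $V$ satisfies $\epsilon_r\le(V2^r)^{1/2}$ for all $r\ge0$. Take $V$ large and $W=C_0V$. By Eq. (5) and Lemma 2, there is $m_0$, independent of $N$, such that $E_{h+1}^n$ misses $(V,W)$ for $m_0\le n<R$ and large $N$.

Apply Lemma 4 starting at row $m_0$, with $L=R-m_0$ and $n_*=\lceil2\log_2N\rceil$. For $n=s+O(1)$, the left endpoint is $O(1+2^{s-R}(\ln N)^{p-1})=o(N)$, and the right endpoint exceeds $N$. Eq. (2) gives $y^{n+1}_{k(\theta N)}\le z_h+o(1)$.

Only $O(1)$ nodes follow $k(\theta N)$, so Eq. (4) gives $a_0\le z_h+o(1)$. Reflection gives $a_0\to T(\epsilon_0)$, which is also the limit of $A_0$. □

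*Proof of Theorem 1(a), necessity.* By Lemma 3, we may assume $R\to\infty$ and $2^R\le M(\ln N)^p$ for a constant $M$. Put $n_*=\lfloor\frac12(2^R/M)^{1/p}\rfloor$. Then $R=o(n_*)$ and $n_*\le\frac12\ln N$.

Use the level $v=g_p$. For a large constant $V$, we have $x_k(\xi_N)+\sqrt{\sigma_k}\ge g_p$ whenever $U_k\ge V$. Indeed, by Lemma 1(ii) the opposite inequality would persist to node $N$, contradicting $x_N(\xi_N)=g_p$. Thus a high site with $V\le U_k\le\theta N$ has $U_k\in E_p^n$.

By Eq. (2), for each $W$ there is $\zeta(W)<0$ such that a row with noise at most $\zeta(W)$ is low and outside $E_1^n$ for $U\le W$. For a constant $W$ to be chosen, consider the event
$$\xi^*<\epsilon_0<\xi^*+1,\qquad\epsilon_{-2},\epsilon_{-1}\le\zeta(C_0V),\qquad\epsilon_1,\epsilon_2\le\zeta(W),\qquad\epsilon_r\le r\ \ (r\ge3).$$
It has positive probability. On it, block $0$ is eventually high and its neighbors are low.

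Apply Lemma 4 to each pair of negative blocks, with $h=0$, $i=p$, and $L=2R$. The noise condition holds for large $V$, and $(n_*+2R)^p\le2^{2R}$ eventually. For large $W$, the set $E_p^n$ misses
$$\begin{aligned}&(Q_n,\ c2^{n+2R}),&&Q_n=C2^n\ge V,&&0\le n\le n_*,\\&(2^{-p-1}w_n,\ w_n),&&w_n=cW2^{n-R}(n-R+1)^{p-1},&&R\le n\le n_*.\end{aligned}$$
The constants do not depend on $W$, and we may take $c\le1$.

Suppose a path from block $0$ reaches node $N$. Each step before the last at most doubles $U$, so the path cannot cross the first interval. It therefore stays at $U\le Q_n=o(N)$ through row $n_*$, and it visits every row from $R$ to $n_*$. In row $R$ it has $U>W\ge w_R$. Since $w_{n+1}\le2^pw_n$, the second interval keeps it at $U\ge w_n$ in each of these rows.

Consequently $X_n=\sup(E_p^n\cap[1,Q_n])$ is at least $w_n$, and $\lambda_p^n(Q_{n+1})\le X_n-w_n/2$. Eq. (8) yields
$$X_{n+1}\le2X_n-w_n+C(2^{n/2}+4^n/N).$$
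Divide by $2^{n+1}$ and sum over $R\le n<n_*$:
$$0\le2^{-n_*}X_{n_*}\le C-cW2^{-R}(n_*-R)^p.$$
Since $2^{-R}(n_*-R)^p\to2^{-p}/M$, this is false for a large constant $W$. Block $0$ is therefore lost for all large $N$. □

### B.5 SUPPORTS WITH AN INTERVAL AND A GAP

Assume $R\to\infty$ and fix the noise. Put $t_k=\ln U_k$ for $k<N$, and $t_N=\ln N$. Place site $(n,k)$ at the point $(n/R,t_k/R)$. For integers $i<j$ and slopes $0<\beta<\alpha$, define the triangle
$$\Delta(i,j;\beta,\alpha)=\{(\nu,\tau):\tau\ge0,\ \ \alpha(\nu-j)<\tau<\beta(\nu-i)\}.$$
Let $\Delta_\delta$ be the part where both strict inequalities hold with margin at least $\delta$. We write *$y\le x$ on $\Delta$* if, for each $\delta>0$, the bound $y_k^n\le x+o(1)$ holds uniformly over sites of $\Delta_\delta$ with $k\ge k_0$. Only finitely many blocks are involved, so these values are bounded, and $y\le\max K$ on $\Delta$ by Eq. (2).

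**Lemma 5** (Lowering a bound). *Let $x<x'$ belong to $K$. Suppose $T(\epsilon_r)\le x$ for $i\le r<j$, and $y\le x'$ on $\Delta=\Delta(i,j;\beta,\alpha)$. Then $y\le x$ on $\Delta$ in either of these cases:*

*(i) $[x,x']\subset K$ and $\beta<1<\alpha$.*

*(ii) $(x,z)$ is a gap and $(x'-x)\chi<(z-x)/2$, where $\chi=\max\{1-e^{-\beta},e^{-\alpha}\}$.*

*Proof.* Order preservation, Lemma 2, and Eq. (5) give $y^n_{k_0}\le x+o(1)$ in every $\Delta_\delta$. Call these the base sites.

(i) Put $w=(y-x)_+$. Within any $\Delta_\delta$, Lemma 1(iii) gives
$$w^n_{k+1}\le(1-b_k)w_k^n+b_kw_k^{n-1}+Cb_k\sqrt{\sigma_k}.$$
From a site of $\Delta_{2\delta}$, run the backward random walk with these transition probabilities. Stop it at node $k_0$ or when it leaves $\Delta_\delta$.

Between nodes $k$ and $k'$, its mean displacement is $t_k-t_{k'}+O(1)$ rows, and its variance is $O(R)$. Both margins increase backward along a line of slope one, because $\beta<1<\alpha$. By Kolmogorov's inequality, the walk reaches the base with probability $1-o(1)$, uniformly in the starting site. The accumulated error is $O(\sqrt{\sigma_{k_0}})$ by Eq. (3). Hence $w=o(1)$.

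(ii) First take $k_0\le k\le N-m$, and let $\omega$ be a unit exponential variable. By Eq. (2), $y_k^n=\mathbb EG$, where
$$G=\begin{cases}\hat y^{n-1}(U_ke^{-\omega})&\text{if }U_ke^{-\omega}\ge U_{k_0},\\ y^n_{k_0}&\text{otherwise.}\end{cases}$$
In the first case, $G$ comes from a site $(n-1,k')$ with $t_{k'}=t_k-\omega+O(1/m)$.

A site of $\Delta_\delta$ has nonnegative slacks
$$s_1=t_k-\alpha(n-jR)-\delta R,\qquad s_2=\beta(n-iR)-t_k-\delta R.$$
Their sum depends only on $n$ and decreases with $n$. For as long as $s_1+s_2\ge\delta R$, we prove by induction on $n$ that
$$y_k^n+\sqrt{\sigma_k}<(x+z)/2.\tag{10}$$
By Lemma 1(ii), this implies $D_k(y_k^n)\le x+C\sqrt{\sigma_{k_0}}$.

The sampled site lies in $\Delta_\delta$ if $\beta-s_2+o(1)\le\omega\le\alpha+s_1-o(1)$. One slack is at least $\delta R/2$, so this event has probability at least $1-\chi-o(1)$.

Discard the event $\omega>\sqrt R$, which contributes $o(1)$. The site that supplies $G$ then lies in $\Delta_{\delta/2}$. Thus $G\le x'+o(1)$ by Lemma 1(iii), and $G\le x+o(1)$ in the second case of its definition. The induction hypothesis gives
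$$y_k^n\le x+\chi(x'-x)+o(1).$$
The error is uniform and does not depend on the induction step. This proves Eq. (10).

From a site of $\Delta_{2\delta}$, we now have $G\le x+o(1)$ with probability $1-o(1)$, so $y_k^n\le x+o(1)$. Since $m=o(R)$, Eq. (4) extends the bound to the last $m$ nodes in $\Delta_{3\delta}$. □

If $\beta<\ln2$ and $\alpha>1$, then $\chi<1/2$. Starting from $\max K$, we can descend through the components using (i), and across the gaps using (ii) with $x'=z$. Together with its reflection, this gives
$$\min_{i\le r<j}T(\epsilon_r)\le y\le\max_{i\le r<j}T(\epsilon_r)\qquad\text{on }\Delta(i,j;\beta,\alpha).\tag{11}$$
For a single block, the argument uses earlier rows only through $|D_k|\le B$. With $R=\lceil(1+\eta)\log_2N\rceil$, it proves the memoryless bound quoted in Section 3.

In case (c), some gap adjoins a component of positive length. After reflection, assume that $(z_-,z_+)$ is a gap and $[z_--w,z_-]\subset K$ for some $w>0$.

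**Lemma 6** (Logarithmic budgets). *Suppose $\ln N/R\to\tau<\infty$ and $s/R\to\nu$.*

*(i) If $\nu-1<\tau<\nu\ln2$, then $a_0\to T(\epsilon_0)$ almost surely.*

*(ii) If $\nu\ln2<\tau<\nu$, then $a_0\to z_-$ with positive probability.*

*Proof.* For (i), the point $(\nu,\tau)$ lies in $\Delta(0,1;\beta,\alpha)$ for some $\beta<\ln2$ and $\alpha>1$. Apply Eq. (11).

For (ii), choose $\ln2<\alpha<\tau/\nu<\beta<1$. For large $J$, the point $(\nu,\tau)$ lies in both
$$\Delta^-=\Delta(-J,0;\tfrac12,\alpha)\quad\text{and}\quad\Delta^+=\Delta(0,J;\beta,2).$$
Choose $J'$ so that $\Delta(-J',J';\frac12,2)$ contains both triangles. With positive probability,
$$T(\epsilon_r)\in[z_--w,z_-]\ \ (-J'\le r<0),\qquad T(\epsilon_r)\in[z_+,z_++\eta]\ \ (0\le r<J').$$
Eq. (11) gives $z_--w\le y\le x'$ on both triangles, for some $x'\in K\cap[z_+,z_++\eta]$. For small $\eta$, Lemma 5(ii) gives $y\le z_-$ on $\Delta^-$. The reflection of Lemma 5(i) gives $y\ge z_-$ on $\Delta^+$. □

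*Proof of Theorem 2.* Here $\tau=\ln\Lambda$, and reindexing lets $\nu$ be any positive integer. The interval $(\nu-1,\nu\ln2)$ is nonempty exactly for $\nu=1,2,3$. The intervals $(\nu\ln2,\nu)$ cover every positive number outside the closures of these three. Apply Lemma 6, recalling that $\mu(\{z_-\})=0$. □

*Proof of Theorem 1(c).* Suppose $\liminf R/\ln N>\kappa$, and take $s=\lceil(\log_2N+\ln N+R)/2\rceil$. Along any subsequence with $\ln N/R\to\tau$, we have $\tau/\ln2<\tau+1$, and $\nu$ is the midpoint of these two numbers. Lemma 6(i) proves sufficiency.

Suppose $\liminf R/\ln N<\kappa$. By Lemma 3, we may assume $R\to\infty$ and $\ln N/R\to\tau\in(1/\kappa,\infty]$. If $\tau$ is finite, the interval $(\tau,\tau/\ln2)$ has length above one. After reindexing and passing to a subsequence, it contains $\nu$. Lemma 6(ii) then rules out faithfulness.

It remains to treat $\tau=\infty$, where we exhibit a lost block. Use the level $v=z_--\eta$ with $\eta$ small, and the triangles
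$$\Delta^-=\Delta(-20,0;0.5,0.8),\qquad\Delta^+=\Delta(1,20;0.9,2).$$
Choose $J'$ as before. With positive probability, for all $|r|\le J'$,
$$T(\epsilon_r)\ge z_+\ \ (r<0),\qquad T(\epsilon_0)\in(v-\eta,v),\qquad T(\epsilon_r)\in(v,z_-]\ \ (r>0).$$
Block $0$ is then eventually low, and its neighbors are high.

Eq. (11) gives $y\ge z_--2\eta$ on both triangles. Since $\max\{1-e^{-0.5},e^{-0.8}\}<1/2$, the reflection of Lemma 5(ii) gives $y\ge z_+$ on $\Delta^-$. The reflection of Lemma 5(i) gives $y\ge\min_{1\le r<20}T(\epsilon_r)>v$ on $\Delta^+$. Meanwhile, Eq. (5) and monotonicity give $x_k(\xi_N)\to v$ uniformly for $k\ge k_0$.

The two triangles cover the segments $\{(\nu,9):0\le\nu\le12\}$ and $\{(12,t):0\le t\le9\}$. Put $k_*=k(e^{9R})$, which is defined because $R=o(\ln N)$. For large $N$, the sites $(n,k_*)$ with $0\le n\le12R$ are high. So are the sites $(12R,k)$ with $k_0\le k\le k_*$.

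For $k\le k_0$, let $\xi'=\min\{\epsilon_{11},\epsilon_{12}\}>\xi^*$. Lemma 2 and order preservation give
$$y_k^{12R}-x_k(\xi_N)\ge\sigma_k(\xi'-\xi_N)-o(\sigma_{k_0})>0.$$
These high sites stop every path from block $0$. The block is lost, and the budget is insufficient. □

## C LIMITATIONS

We analyze clean-form rounds with fresh noise, an exact denoiser, and a fixed observation. BATON's deployed sampler uses velocity-form rounds with Anderson extrapolation, and the theorems do not cover it. They also make no numerical prediction at $N=10$ and no claim about task success.

The thresholds belong to this transport rule and are not oracle lower bounds. A pipeline that carries $N$ separate noises, in the spirit of streaming policies (Høeg et al., 2025), reproduces serial samples with one batched call per replan, at a delay of order $N$ replans.

Theorem 1(c) leaves the case $\liminf R/\ln N=\kappa$ open, and Theorem 2 leaves the window endpoints open. Nonconvex supports in higher dimension are also open, since our proofs for gaps use the order of the line.
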